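# How Much of a Belief Must Bayesian Agents Share? An Asymptotically Sharp Dimension Threshold for Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much of a belief vector must be shared to guarantee social learning. We consider $K\ge2$ Bayesian agents with a common prior, who observe private signals about $H$ hypotheses over a strongly connected network. Each agent transmits only $m$ expectations computed from its belief. These expectations are fixed in advance and must lead to the truth in every globally identifiable model. We find the smallest such $m$ up to a factor $1+o(1)$ as $H\to\infty$, uniformly in $K$. It is $H^{1-1/K}/K$ for fixed $K$, hence $\sqrt H/2$ for two agents, and it levels off at $H/\log_2H$ for large networks. Above the threshold, almost every choice of expectations works. Below it, every choice fails in some model, where the agents end with the beliefs they would have reached alone. For fixed $K$, probabilities of yes/no questions attain the same order. When noiseless signals are admitted, continuous nonlinear summaries do not lower the asymptotic threshold for fixed $K$, and non-Bayesian rules that leave a belief unchanged upon agreement need all $H-1$ dimensions.

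## I. Introduction

In social learning, agents combine private observations with the opinions of their neighbors in order to identify a state of nature. Traditional strategies achieve this goal by exchanging entire belief vectors, which takes $H-1$ numbers for $H$ hypotheses [2].

Bordignon, Matta and Sayed [1] asked whether a part of the belief can be enough. Their agents discuss one fixed hypothesis and fill in the missing components uniformly. Under mild conditions this hypothesis is accepted when it is true, but it can also be accepted when it is false. Filling in with the receiver's own belief allows that hypothesis to be classified correctly [3], although the state need not be identified. The state is learned if the topic rotates through all the false hypotheses [4], [5], or if all components are tracked through compressed updates [6], [7]. In these schemes the conversation still covers the whole belief vector over time.

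We examine the underlying question: *how many features of a belief must ever be discussed for the network to learn the state?* The features are chosen before it is known who can observe what, as happens with a questionnaire or with the list of securities in a market. We let the agents be fully Bayesian, so that a failure is caused by the restricted messages and not by a heuristic combination rule.

The closest earlier results are due to Chen, Ruberry and Wortman Vaughan [13], in the language of prediction markets. One expectation suffices if the designer knows the information structure. All $H-1$ are needed to reveal the pooled posterior under every structure, including those that do not identify the state. Social learning lies between these cases, since the structure is unknown to the designer but identifies the state. To our knowledge, the order of growth in this case was not known.

Our main result, Theorem 3, shows that the minimal number of expectations is
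$$
(1+o(1))\,\frac{H}{\rho_K(H)},\qquad 
\rho_K(n)\triangleq\min\Big\{\sum_{k=1}^K(r_k-1):\ \prod_{k=1}^Kr_k\ge n\Big\},\tag{1}
$$
where the $r_k$ are positive integers and the error term is uniform in $K\geq 2$. Thus, a vanishing fraction of the belief always suffices, but no number polylogarithmic in $H$ does. With one million hypotheses, two agents need between $498$ and $501$ numbers.

The upper bound follows from counting the constraints that a false consensus must satisfy. The lower bound is a Tverberg-type theorem, which shows that this count is asymptotically attained for *every* choice of features.

*Notation:* Random quantities are set in boldface. The probability simplex on $H$ points is $\Delta^H$, its vertices are $e_\theta$, and $\mathbb 1\{\cdot\}$ is an indicator. All $\sigma$-fields are completed with the null sets.

## II. Background

### A. Inference Problem

Let $\Theta=\{1,\dots,H\}$ with $H\ge3$. The true hypothesis $\boldsymbol\theta_0$ is drawn from a prior $\pi$. At each instant $i\ge1$, agent $k\in\{1,\dots,K\}$ observes a signal $\boldsymbol\xi_{k,i}$. Given $\boldsymbol\theta_0=\theta$, the signal profiles are i.i.d. over time, and $\boldsymbol\xi_{k,i}$ has law $L_k(\theta)$. Dependence across agents is allowed.

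**Assumption 1 (Positive Prior).** $\pi(\theta)>0$ for all $\theta\in\Theta$.

**Assumption 2 (Global Identifiability).** For all $\theta\ne\tau$, some agent $k$ has $L_k(\theta)\neq L_k(\tau)$.

Assumption 2 is the identifiability condition of [1], imposed for each possible truth. Hypotheses with the same law $L_k$ form a *cell* of agent $k$, and $g_k(\theta)$ denotes the cell containing $\theta$. Assumption 2 says that $g=(g_1,\dots,g_K)$ is injective. By the strong law of large numbers, the signals of agent $k$ determine $g_k(\boldsymbol\theta_0)$ almost surely.

### B. Network Model

Agent $k$ receives messages from a set $\mathcal N_k$ of neighbors.

**Assumption 3 (Strong Connectivity).** A directed path leads from every agent to every other agent.

A *model* is a prior, a family of joint signal laws and a graph satisfying Assumptions 1–3. The agents know the model. We call a model *noiseless* if $\boldsymbol\xi_{k,i}=g_k(\boldsymbol\theta_0)$. We call it *regular* if the signals take finitely many values, have strictly positive likelihoods, and are independent across agents given $\boldsymbol\theta_0$. Regular models have finite KL divergences and bounded log-likelihood ratios, as assumed in [1].

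### C. Agreement among Bayesian Agents

Bayesian agents who keep exchanging conditional expectations come to agree [8]–[10], but the agreed value need not reflect their pooled information. Several works exclude this outcome by restricting the signals [15], [16].

For given cells, the exact condition on the announced quantity is *separability*, introduced by DeMarzo and Skiadas [11] and developed in [12], [13]. Galanis and Mikhalishchev [14, Prop. 3] show that a scalar quantity that is separable for all identifying structures must be constant outside at most two states. Our problem is to find the dimension at which a vector quantity can be separable for all such structures and also tell the states apart.

## III. Sharing a Fixed Summary

A *summary* of dimension $m$ is a continuous map $\Phi:\Delta^H\to\mathbb R^m$. It is *linear* if
$$
\Phi(\mu)=\sum_{\theta\in\Theta}\mu(\theta)\,x_\theta\tag{2}
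$$
for some points $x_1,\dots,x_H\in\mathbb R^m$. The message of [1] corresponds to $m=1$, with $x_\theta$ the indicator of the transmitted hypothesis.

At instant $i$, agent $k$ computes and transmits, respectively,
$$
\boldsymbol\mu_{k,i}(\theta)=\mathbb P(\boldsymbol\theta_0=\theta\mid\mathcal F_{k,i}),\qquad 
\boldsymbol y_{k,i}=\Phi(\boldsymbol\mu_{k,i}).\tag{3}
$$
Here $\mathcal F_{k,i}$ is generated by $\boldsymbol\xi_{k,1},\dots,\boldsymbol\xi_{k,i}$ and by the messages $\boldsymbol y_{\ell,j}$ with $\ell\in\mathcal N_k$ and $j<i$.

**Definition 1 (Universal Summary).** Agent $k$ *learns the truth* if $\boldsymbol\mu_{k,i}(\boldsymbol\theta_0)\to1$ almost surely. A summary is *$K$-universal* if all agents learn the truth in every model with $K$ agents. The least dimension of a $K$-universal linear summary is $m^\star(H,K)$. The least dimension of any $K$-universal summary is $m^\star_{\rm c}(H,K)$.

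The obstruction to learning is a distribution under which no agent's message depends on its cell.

**Definition 2 (Balanced Configuration).** Let $\nu\in\Delta^H$ have support $S$ with $|S|\ge2$. Let $g_1,\dots,g_K$ be maps on $S$ such that $g=(g_1,\dots,g_K)$ is injective. The pair $(\nu,g)$ is *balanced* for $\Phi$ if, for each $k$, the value $\Phi(\nu(\cdot\mid g_k=c))$ is the same for all $c\in g_k(S)$. It is *uniform* if, for each $k$, the level sets of $g_k$ have equal mass under $\nu$.

For a linear summary, balance means that, with $y=\Phi(\nu)$,
$$
\sum_{\theta\in S:\ g_k(\theta)=c}\nu(\theta)\,(x_\theta-y)=0\qquad\text{for all }k,c.\tag{4}
$$
Geometrically, the points $x_\theta$ occupy distinct sites of a $K$-dimensional grid, and all axis-aligned slices have the same barycenter.

**Proposition 1 (Reduction to Geometry).**

1. A linear summary with no balanced configuration is $K$-universal.
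2. If a summary has a balanced configuration, then on every strongly connected graph there is a noiseless model in which each belief has the same limit as in isolation, and some agent does not learn the truth.
3. If the summary is linear and the configuration is uniform, the conclusion of part 2 also holds with a regular model.

*Proof:* See Appendix A.

Parts 1 and 2 adapt the separability criterion of [11]–[13] to streaming signals on a network. Part 3 needs an additional construction, because noisy signals make the messages fluctuate, and these fluctuations could reveal the cells.

## IV. Performance Analysis

We first record some properties of $\rho_K$. The inequality of arithmetic and geometric means, the inequality $r\le2^{r-1}$, and the choice $r_k=\lceil n^{1/K}\rceil$ give
$$
\max\{K(n^{1/K}-1),\ \log_2n\}\le\rho_K(n)\le K(\lceil n^{1/K}\rceil-1).\tag{5}
$$
Moreover, $\rho_K(n)\le\rho_2(n)\le2\sqrt n$, and $\rho_K(n)=\lceil\log_2n\rceil$ when $K\ge\log_2n$.

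### A. Truth Learning above the Threshold

**Theorem 1 (Almost Every Summary Is Universal).** Suppose that
$$
m\,\rho_K(n)\ge n\qquad\text{for }n=2,\dots,H.\tag{6}
$$
Then, for Lebesgue-almost every $(x_1,\dots,x_H)\in\mathbb R^{mH}$, the summary (2) has no balanced configuration and is $K$-universal. Condition (6) holds whenever
$$
m\ge\frac{H}{\rho_K(H)-1}\qquad\text{or}\qquad m>\frac{H-1}{K(H^{1/K}-1)}.\tag{7}
$$

*Proof:* See Appendix B.

The exceptional null set does not depend on the model. One random draw of the features therefore serves all priors, signal laws and graphs simultaneously. The result also holds if each agent sends one coordinate of its summary per instant, in cyclic order (see Appendix A).

### B. Failure below the Threshold

**Theorem 2 (Every Small Summary Fails).** Let $2\le J\le K$, let $p$ be a prime, and suppose that
$$
J(m+1)\le\min\Big\{p^{J-1}-1,\ \frac{H-1}{p-1}\Big\}.\tag{8}
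$$
Then every summary of dimension $m$, linear or not, has a uniform balanced configuration and is not $K$-universal.

*Proof:* See Appendix C.

Tverberg's theorem [17] partitions a large point set into parts whose convex hulls meet. Such a partition makes the message of one agent uninformative. Here we need $K$ partitions that use the same weights and jointly separate the points. We obtain them as cyclic shifts of a single labeling. The separation requirement then leads to the configuration space of the optimal colored Tverberg theorem of Blagojević, Matschke and Ziegler [18].

### C. The Threshold

**Theorem 3 (Minimal Dimension of Partial Information).**

1. For linear summaries,
$$
\lim_{H\to\infty}\ \sup_{K\ge2}\ \Big|\,m^\star(H,K)\,\frac{\rho_K(H)}{H}-1\Big|=0.\tag{9}
$$
The same limit holds if universality is required only over regular models.
2. For general summaries, $m^\star_{\rm c}(H,K)\ge\lfloor (H-1)/(5\rho_K(H))\rfloor$ for all $H$ and $K$. Moreover, $m^\star_{\rm c}(H,K)\sim H/\rho_K(H)$ as $H\to\infty$, provided that $H^{1/K}\to\infty$ or $K\ge1+\log_2H$.

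*Proof:* See Appendix D.

In particular,
$$
m^\star(H,K)\sim\frac{H^{1-1/K}}{K}\quad(K\text{ fixed}),\qquad
m^\star(H,K)\sim\frac{H}{\log_2H}\quad(K\ge\log_2H).\tag{10}
$$

The threshold grows with $K$ for the following reason. If two agents jointly identify $n$ states, one of them has at least $\sqrt n$ cells, and many equations must hold for its message to be uninformative. With $\log_2n$ agents, each may hold a single bit, and far fewer equations are needed. The topology plays no role, since both bounds hold on every strongly connected graph.

By Proposition 1, $m^\star(H,K)$ is also the least number of securities that have distinct payoff vectors and are separable for every identifying structure with $K$ traders. Hence (9) also gives the size of the smallest such market in the model of [12], [13].

### D. Yes/No Questions and Rounded Messages

The summaries in Theorem 1 use generic real coefficients. The messages of [1] are simpler, being probabilities that a statement is true. For fixed $K$, messages of this kind lose only a constant factor.

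**Theorem 4 (Yes/No Questions).** There are sets $E_1,\dots,E_m\subset\Theta$, with $m\le18H^{1-1/K}$, such that $\Phi(\mu)=(\mu(E_1),\dots,\mu(E_m))$ is $K$-universal.

*Proof:* See Appendix E.

Infinite precision is not needed either.

**Proposition 2 (Exact Learning from Rounded Messages).** Let $\Phi$ be linear and $K$-universal, and let every $x_\theta$ be a vertex of $P=\operatorname{conv}\{x_1,\dots,x_H\}$. There is $\eta>0$, depending only on $\Phi$ and $K$, with the following property. Let $Q$ be a finite set such that every point of $P$ is within $\eta$ of $Q$. If the agents transmit a nearest point of $Q$ in place of $\Phi(\boldsymbol\mu_{k,i})$, with a fixed tie-breaking rule, then they learn the truth in every model.

*Proof:* See Appendix F.

The vertex condition holds in Theorem 4, where the $x_\theta$ are distinct vertices of a cube. It also holds on a nonempty open set of summaries when $m\ge2$, so it can be met in every dimension allowed by Theorem 1.

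### E. Comparison with Non-Bayesian Strategies

Consider agents who start from $\pi$, form $\boldsymbol\psi_{k,i}$ from $\boldsymbol\mu_{k,i-1}$ by a local Bayesian update, transmit $\Phi(\boldsymbol\psi_{k,i})$, and then apply a combination rule. We call the rule *conservative* if it returns $\boldsymbol\mu_{k,i}=\boldsymbol\psi_{k,i}$ whenever all received messages equal the agent's own. Log-linear pooling of full beliefs has this property, as do the filling rules of [3], [4]. The uniform filling of [1] does not.

**Proposition 3 (Conservative Rules Need the Whole Belief).** Let $\Phi$ be linear with $m\le H-2$. For every $K\ge2$ and every strongly connected graph, there is a noiseless model in which, under every conservative rule, some agent does not learn the truth.

*Proof:* See Appendix G.

This extends the fixed-point example of [4, Sec. V-B] to all linear summaries. The saving in Theorem 3 thus relies on an inference that conservative agents never make: a neighbor's agreement is informative when that neighbor would have disagreed in another state.

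### F. Discussion on Main Assumptions

The threshold is a worst-case guarantee for a summary chosen independently of the model, and the priors that defeat a small summary are tailored to it. With rounded messages, however, they need not be exact. Suppose that the rounding map is constant near the messages of a balanced configuration. By continuity, the noiseless construction in Appendix A then fails on an open set of priors.

The quantity $m^\star$ counts features of an honestly reported belief. It is not a lower bound on the number of bits used by agents who may encode arbitrary messages.

## V. Illustrative Examples

Let $H=4$, $K=2$ and $m=1$, with $x_1<x_2<x_3<x_4$. Give agent 1 the cells $\{1,3\},\{2,4\}$ and agent 2 the cells $\{1,4\},\{2,3\}$. For $y\in(x_2,x_3)$, the weights $\nu(\theta)\propto1/|x_\theta-y|$ satisfy (4), so learning fails. A numerical instance appears in [14, Example 1]. In contrast, condition (6) shows that two generic features serve two agents for all $H\le8$.

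The next table evaluates Theorems 1 and 2 for $H=10^6$, where the full belief has dimension $999{,}999$. The bounds apply to both $m^\star$ and $m^\star_{\rm c}$.

| Agents | $(J,p)$ in (8) | Necessary | Sufficient |
|---|---|---|---|
| $K=2$ | $(2,997)$ | $498$ | $501$ |
| $K=3$ | $(3,101)$ | $3{,}333$ | $3{,}368$ |
| $K\ge21$ | $(21,2)$ | $47{,}619$ | $50{,}000$ |

## VI. Concluding Remarks

We determined, asymptotically and for every network size, how many fixed expectations Bayesian agents must exchange to learn in all identifiable models. The answer grows polynomially with the number of hypotheses, yet it is always a vanishing fraction of that number.

Some questions remain open. We do not know the exact value of $m^\star(H,K)$, the best constant for yes/no questions, or the sharp constant for nonlinear summaries in the remaining range, where $K$ is of order $\log H$. Our lower bounds for nonlinear summaries and conservative rules use noiseless signals. We have not bounded the learning time. Finally, exact Bayesian updates on networks are hard in general [24], and it would be useful to find a tractable rule with the same saving. Proposition 3 shows that such a rule cannot be conservative if it is to handle all models.

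## Appendix A: Proof of Proposition 1

**Lemma 1 (Agreement Reveals the State).** Let a linear summary have no balanced configuration. Then the points $x_\theta$ are distinct. Moreover, suppose that $g$ is injective on $\Theta$ and that a random pair $(\boldsymbol\theta,\boldsymbol y)$, with $\boldsymbol y$ bounded, satisfies
$$
\mathbb E\big[(x_{\boldsymbol\theta}-\boldsymbol y)\,\mathbb 1\{g_k(\boldsymbol\theta)=c\}\mid\boldsymbol y\big]=0\qquad\text{for all }k,c.\tag{11}
$$
Then $\boldsymbol y=x_{\boldsymbol\theta}$ almost surely.

*Proof:* If $x_\theta=x_\tau$ with $\theta\neq\tau$, the uniform law on $\{\theta,\tau\}$ is balanced with any injective $g$. This proves the first claim. By (11), the conditional law of $\boldsymbol\theta$ given $\boldsymbol y$ almost surely satisfies (4) with $y=\boldsymbol y$. It must therefore be a point mass, and then (4) gives $\boldsymbol y=x_{\boldsymbol\theta}$. ∎

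*Part 1.* Write $\boldsymbol x=x_{\boldsymbol\theta_0}$. The bounded martingale $\boldsymbol y_{k,i}$ converges to $\boldsymbol y_k=\mathbb E[\boldsymbol x\mid\mathcal F_{k,\infty}]$. For $\ell\in\mathcal N_k$, the limit $\boldsymbol y_\ell$ is $\mathcal F_{k,\infty}$-measurable. This remains true if its coordinates are sent cyclically. Hence
$$
\mathbb E\|\boldsymbol x-\boldsymbol y_\ell\|^2=\mathbb E\|\boldsymbol x-\boldsymbol y_k\|^2+\mathbb E\|\boldsymbol y_k-\boldsymbol y_\ell\|^2.
$$
Every edge lies on a directed cycle. Summing around cycles shows that all the $\boldsymbol y_k$ equal one vector $\boldsymbol y$.

Both $\boldsymbol y$ and $g_k(\boldsymbol\theta_0)$ are $\mathcal F_{k,\infty}$-measurable, so $(\boldsymbol\theta_0,\boldsymbol y)$ satisfies (11). By Lemma 1, $\boldsymbol\theta_0$ is a function of $\boldsymbol y$, and is thus $\mathcal F_{k,\infty}$-measurable. Martingale convergence gives $\boldsymbol\mu_{k,i}(\boldsymbol\theta_0)\to1$.

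*Part 2.* We may assume that some $g_k$ is not injective on $S$. Indeed, if all are injective, replacing $g_2$ by a constant preserves balance, uniformity and the injectivity of $g$.

Choose a positive prior with $\pi(\cdot\mid S)=\nu$. Extend each $g_k$ by giving every $\tau\notin S$ its own new label, and use noiseless signals. Outside $S$, every agent sees the state. On $\{\boldsymbol\theta_0\in S\}$, the first belief of agent $k$ is
$$
\nu(\cdot\mid g_k=g_k(\boldsymbol\theta_0)).\tag{12}
$$
By balance, each agent's message is constant on this event, which all agents know to have occurred. By induction, the beliefs remain equal to (12). If $g_k$ is not injective, (12) is not a point mass with positive probability.

*Part 3.* Keep the same prior, and identify $g_k(S)$ with $\mathbb Z_{r_k}$. Let $\boldsymbol\xi_{k,i}=(\boldsymbol a_{k,i},\boldsymbol b_{k,i})$, with all components conditionally independent and distributed as follows.

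- The bit $\boldsymbol b_{k,i}$ is Bernoulli with a parameter in $(0,1)$. This parameter takes one value on $S$ and a different, new value for each $\tau\notin S$.
- Under $\theta\in S$, we set $\boldsymbol a_{k,i}=g_k(\theta)+\boldsymbol z_{k,i}$ in $\mathbb Z_{r_k}$. The noise law is the equal mixture of the point mass at $0$ and the uniform law.
- Under $\tau\notin S$, the variable $\boldsymbol a_{k,i}$ is uniform on $\mathbb Z_{r_k}$.

This model is regular and has the same cells as in part 2. Let $\boldsymbol w_i$ collect all differences $\boldsymbol a_{\ell,j}-\boldsymbol a_{\ell,1}$ and all bits $\boldsymbol b_{\ell,j}$, for $\ell\le K$ and $j\le i$. Under $\theta\in S$, the differences depend only on the noise. Therefore
$$
\mathbb P(\boldsymbol w_i=w,\ \boldsymbol a_{k,1}=a\mid\theta)=q_{k,i}(w,a-g_k(\theta))\tag{13}
$$
for a function $q_{k,i}$ that does not depend on $\theta\in S$. Uniformity and (4) give
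$$
\sum_{\theta\in S}\nu(\theta)\,q_{k,i}(w,a-g_k(\theta))\,(1,x_\theta)=\frac{(1,y)}{r_k}\sum_{z\in\mathbb Z_{r_k}}q_{k,i}(w,z).
$$
Under $\tau\notin S$, the probability on the left of (13) does not depend on $a$. Consequently,
$$
\sum_{\theta\in\Theta}\pi(\theta)\,\mathbb P(\boldsymbol w_i=w,\ \boldsymbol a_{k,1}=a\mid\theta)\,(1,x_\theta)\quad\text{does not depend on }a.\tag{14}
$$

We claim that every message at instant $i$ is a function of $\boldsymbol w_i$. If this holds at all earlier instants, then $\mathcal F_{k,i}$ is generated by $\boldsymbol a_{k,1}$ and some function of $\boldsymbol w_i$. Sum (14) over a level set of that function, and divide the last $m$ coordinates by the first. The result is $\boldsymbol y_{k,i}$, and it does not depend on $\boldsymbol a_{k,1}$. The claim follows by induction.

Thus the information of agent $k$ is a function of $(\boldsymbol w_i,\boldsymbol a_{k,1})$. By (13), it has the same law under any two hypotheses in one cell of agent $k$. Their posterior ratio therefore never changes. Since the agent learns its own cell, its belief converges to (12) on $\{\boldsymbol\theta_0\in S\}$ and to $e_{\boldsymbol\theta_0}$ otherwise, as it would in isolation. ∎

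## Appendix B: Proof of Theorem 1

Let $(\nu,g)$ be a balanced configuration with support $S$ of size $n$. Let $V\subset\mathbb Q^S$ be the rational span of the indicators of all level sets of $g_1,\dots,g_K$, and put $R=\dim V$.

**Lemma 2 (Rank of an Identifying Family).** $R-1\ge\rho_K(n)$.

*Proof:* Let $V_0$ consist of the constants, and let $V_k$ be spanned by $V_{k-1}$ and the functions of $g_k$. Let $r_k$ be the largest number of values that $g_k$ takes on a level set of $(g_1,\dots,g_{k-1})$. For $k=1$, this level set is $S$. Injectivity of $g$ gives $n\le\prod_kr_k$.

On a level set attaining $r_k$, the restriction of $V_{k-1}$ has dimension $1$ and the restriction of $V_k$ has dimension $r_k$. Hence $\dim V_k-\dim V_{k-1}\ge r_k-1$. Summing over $k$ proves the claim. ∎

For almost every summary, the $mH$ coordinates of the points $x_\theta$ are algebraically independent over $\mathbb Q$, because there are only countably many rational polynomials. This notion of general position is also used in [17]. Fix such a summary. By (4),
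$$
\sum_{\theta\in S}u(\theta)\,\nu(\theta)\,(x_\theta-y)=0\qquad\text{for all }u\in V.
$$
Gaussian elimination provides a set $B\subset S$ of size $R$ and a basis $\{u_b\}_{b\in B}$ of $V$ with $u_b(b')=\mathbb 1\{b=b'\}$ for $b'\in B$. Thus
$$
x_b=y-\frac1{\nu(b)}\sum_{\theta\in S\setminus B}u_b(\theta)\,\nu(\theta)\,(x_\theta-y),\qquad b\in B.
$$
All $mn$ coordinates of $\{x_\theta\}_{\theta\in S}$ therefore lie in a field generated over $\mathbb Q$ by $n-1$ weights, the $m$ coordinates of $y$, and the $m(n-R)$ coordinates indexed by $S\setminus B$. Comparing transcendence degrees yields
$$
mn\le(n-1)+m+m(n-R),\qquad\text{that is,}\qquad m(R-1)\le n-1.
$$
By Lemma 2, this contradicts (6). Hence no balanced configuration exists, and Proposition 1 gives universality.

It remains to check (7). For its first condition, we show that
$$
\frac{n}{\rho_K(n)}\le\frac{H}{\rho_K(H)-1}\qquad\text{for }2\le n\le H.\tag{15}
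$$
This is clear if $\rho_K(n)\ge\rho_K(H)-1$. Otherwise, start from a minimizer in the definition of $\rho_K(n)$, and repeatedly increase a smallest entry by one.

At any stage, let $f$ be that entry and let $q=\sum_k(r_k-1)\ge1$. We have $f\le q$, since either $f=1$ or $q\ge2(f-1)\ge f$. The step multiplies the product by $1+1/f\ge(q+1)/q$, so $\prod_kr_k/q$ does not decrease. When $q$ reaches $\rho_K(H)-1$, the product is less than $H$ by the definition of $\rho_K(H)$. This proves (15).

For the second condition, note that $(n-1)/(n^{1/K}-1)=\sum_{j=0}^{K-1}n^{j/K}$ increases with $n$. By (5), we obtain $m\rho_K(n)>n-1$ for $2\le n\le H$, which is (6). ∎

## Appendix C: Proof of Theorem 2

Let $T$ be the disjoint union of blocks $T_1,\dots,T_d$ of size $p-1$ and one block $T_{d+1}$ of size $1$. Let $\Omega$ be the space of probability vectors $\omega$ on $T\times\mathbb Z_p$ whose support satisfies two conditions:

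- each $\theta\in T$ occurs with at most one label $s\in\mathbb Z_p$;
- two elements of the same block never have the same label.

The group $\mathbb Z_p$ acts on $\Omega$ by shifting labels. In the usual notation, $\Omega$ is the join $(\Delta_{p,p-1})^{*d}*[p]$ of $d$ chessboard complexes and a $p$-point set. Let $W_p$ be the space of vectors in $\mathbb R^{\mathbb Z_p}$ with zero sum, with the cyclic action.

We use the following result of Vrećica and Živaljević [19, Prop. 3], which is the cyclic-group form of the obstruction in [18].

**Lemma 3 (Chessboard Borsuk–Ulam Theorem [19]).** For prime $p$ and $d\ge1$, there is no continuous $\mathbb Z_p$-equivariant map from $\Omega$ to the unit sphere of $W_p^{\oplus d}$. Equivalently, every continuous equivariant map $\Omega\to W_p^{\oplus d}$ has a zero.

Take $d=J(m+1)$. By (8), we have $d(p-1)+1\le H$, so we may regard $T$ as a subset of $\Theta$. Also $d+1\le p^{J-1}$, so we may assign to the blocks distinct vectors of $\mathbb Z_p^J$ with first coordinate zero. Let $h(\theta)$ be the vector assigned to the block of $\theta$.

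For $\omega\in\Omega$, $k\le J$ and $c\in\mathbb Z_p$, define a nonnegative vector on $\Theta$, vanishing outside $T$, and its mass by
$$
\omega_{k,c}(\theta)=\omega\big(\theta,c-h_k(\theta)\big),\qquad w_{k,c}=\sum_\theta\omega_{k,c}(\theta).
$$
Set
$$
F_{k,c}(\omega)=w_{k,c}\,\big(1,\ \Phi(\omega_{k,c}/w_{k,c})\big)\in\mathbb R^{m+1},
$$
with $F_{k,c}=0$ when $w_{k,c}=0$. This map is continuous because $\Phi$ is continuous and bounded.

Shifting the labels of $\omega$ shifts the index $c$. Subtracting the average over $c$ therefore gives an equivariant map from $\Omega$ to $W_p^{\oplus J(m+1)}$. By Lemma 3, there is an $\omega$ for which $F_{k,c}(\omega)$ does not depend on $c$, for each $k$.

Let $\nu(\theta)=\sum_s\omega(\theta,s)$, with support $S$. Each $\theta\in S$ has a unique label $s(\theta)$. Define
$$
g_k(\theta)=s(\theta)+h_k(\theta)\quad\text{for }k\le J,
$$
and let $g_k$ be constant for $k>J$. Then $\omega_{k,c}$ is the restriction of $\nu$ to $\{g_k=c\}$. The first coordinate of $F_{k,c}$ shows that each such set has mass $1/p$, and in particular that $|S|\ge2$. The other coordinates show that $\Phi(\nu(\cdot\mid g_k=c))$ does not depend on $c$.

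Finally, $g(\theta)$ determines $s(\theta)=g_1(\theta)$, hence $h(\theta)$, and hence the block of $\theta$. Labels within a block are distinct, so $g$ is injective. Thus $(\nu,g)$ is a uniform balanced configuration, and Proposition 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

When $H^{1/K}$ stays bounded, a single prime is too coarse a choice for the sides of the grid. The next lemma allows arbitrary sides for linear summaries. It combines Sarkaria's tensor construction [21] with Bárány's colorful Carathéodory theorem [20]: if each of at least $D+1$ sets in $\mathbb R^D$ has the origin in its convex hull, then one point can be selected from each set so that the origin lies in the convex hull of the selection.

**Lemma 4 (Grids with Arbitrary Sides).** Suppose that positive integers $r_1,\dots,r_K$ satisfy
$$
\prod_kr_k\ge H\cdot\operatorname{lcm}(r_1,\dots,r_K),\qquad (m+1)\sum_k(r_k-1)\le H-1.
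$$
Then every linear summary of dimension $m$ has a uniform balanced configuration.

*Proof:* In the group $\prod_k\mathbb Z_{r_k}$, the subgroup generated by $(1,\dots,1)$ has at least $H$ cosets. Assign distinct cosets $O_\theta$ to the hypotheses.

For a group element $z$, let $u(z)$ have entries $u_{k,c}(z)=\mathbb 1\{z_k=c\}-1/r_k$. These vectors lie in a space of dimension $\sum_k(r_k-1)$, and they sum to zero over each coset. Hence each of the $H$ sets
$$
\{u(z)\otimes(1,x_\theta):z\in O_\theta\}
$$
has the origin in its convex hull, in a common space of dimension at most $H-1$. We obtain $g(\theta)\in O_\theta$ and $\nu\in\Delta^H$ with
$$
\sum_\theta\nu(\theta)\,u(g(\theta))\otimes(1,x_\theta)=0.
$$
This says that each set $\{g_k=c\}$ has mass $1/r_k$ and barycenter $\Phi(\nu)$. The map $g$ is injective because the cosets are disjoint. Some $r_k$ is at least $2$, so $\nu$ is not a point mass. ∎

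*Part 1.* Write $\rho=\rho_K(H)$. Since $\log_2H\le\rho\le2\sqrt H$, both $\rho$ and $H/\rho$ diverge uniformly in $K$. Theorem 1 gives
$$
m^\star_{\rm c}\le m^\star\le\lceil H/(\rho-1)\rceil=(1+o(1))H/\rho.
$$
For the lower bound, every sequence of pairs $(H,K)$ with $H\to\infty$ has a subsequence along which $t=H^{1/K}$ either diverges or stays bounded. It suffices to treat these two cases.

Suppose first that $t\to\infty$. If $2\le J\le K$ and a prime $p$ satisfies $p\ge1+H^{1/J}$, then
$$
\frac{H-1}{p-1}<(p-1)^{J-1}\le p^{J-1}-1.
$$
Theorem 2 therefore yields
$$
m^\star\ge m^\star_{\rm c}\ge\Big\lfloor\frac{H-1}{J(p-1)}\Big\rfloor.\tag{16}
$$
Take $J=K$ and the least prime $p\ge1+t$. The prime number theorem gives $p\sim t$, and (5) gives $\rho\sim Kt$. So the right side of (16) is $(1+o(1))H/\rho$.

Suppose next that $t\le B$ for a fixed integer $B\ge2$, so that $K\to\infty$. Put $C=4B^2$. Choose a minimizer $(r_k)$ for $\rho_K(CH)$ whose entries differ by at most one. This is possible because moving two entries closer together preserves their sum and does not decrease their product.

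For large $H$, we have $(CH)^{1/K}\le2B$, so (5) gives $r_k\le2B$ for all $k$. The entries take at most two values, so their least common multiple is at most $C$. By Lemma 4,
$$
m^\star\ge\lfloor(H-1)/\rho_K(CH)\rfloor.
$$
A minimizer for $\rho_K(H)$ has an entry that is at most $B$. Multiplying this entry by $C$ shows that $\rho_K(CH)\le\rho+CB=(1+o(1))\rho$. This proves (9).

Both cases produce uniform configurations. By part 3 of Proposition 1, the lower bound for linear summaries already holds over regular models.

*Part 2.* If $t\ge2$, Bertrand's postulate gives a prime with $t\le p-1\le2t+1\le5(t-1)$. Then $K(p-1)\le5\rho$ by (5), and (16) with $J=K$ gives the stated bound. If $t<2$, use (16) with $J=\lceil\log_2H\rceil=\rho$ and $p=3$.

The asymptotic statement for $t\to\infty$ was proved through (16). If $K\ge1+\log_2H$, apply Theorem 2 with $p=2$ and $J=1+\lceil\log_2H\rceil=\rho+1$. This gives $m^\star_{\rm c}\ge\lfloor(H-1)/(\rho+1)\rfloor$. ∎

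## Appendix E: Proof of Theorem 4

Let $s=\lfloor2H^{1-1/K}\rfloor$. In a balanced configuration with $n$ points, some $g_k$ has $r\ge n^{1/K}>1$ level sets. The two smallest contain at most $2n/r\le 2H^{1-1/K}$ points in total and have the same barycenter. They give an affine dependence among at most $s$ of the points $x_\theta$. By Proposition 1, it suffices to find points in $\{0,1\}^m$ with no such dependence.

If $9s\ge H-1$, use the indicators of $H-1$ individual hypotheses. Otherwise, put $m=9s<H$. In this case $s\ge4$ and $s^2\ge H$. Draw the $m\times H$ matrix with columns $x_\theta$ from independent fair bits.

Suppose that $j$ columns, with $2\le j\le s$, form a minimal affinely dependent set. After a row of ones is appended, these columns have rank $j-1$, and their kernel is spanned by a vector with no zero entry. Up to scale, this vector is determined by the row of ones and some $j-2$ random rows.

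Fix the columns and these rows, and condition on the entries of these rows. The Erdős–Littlewood–Offord inequality [22] states that a vector of $j$ fair bits is orthogonal to a fixed vector with no zero entry with probability at most
$$
\binom j{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}.
$$
At least $8s$ independent rows remain. By the union bound, the probability of any dependence among at most $s$ columns is at most
$$
\sum_{j=2}^sH^j\,m^{j-2}\,j^{-4s}.
$$
Since $s\ge4$, we have $j^s\ge s^j$ for $2\le j\le s$, so $j^{4s}\ge H^{2j}$. Each term is at most $H^{-2}$, and the sum is less than $1/H$. A suitable matrix therefore exists, and its rows define the sets $E_1,\dots,E_m$. ∎

## Appendix F: Proof of Proposition 2

Let $\boldsymbol q_{k,i}$ be the rounded message, and let the $\sigma$-fields now be generated by the private signals and the rounded messages. Put $\boldsymbol x=x_{\boldsymbol\theta_0}$, $\boldsymbol y_{k,i}=\mathbb E[\boldsymbol x\mid\mathcal F_{k,i}]$ and $\boldsymbol y_k=\lim_i\boldsymbol y_{k,i}$. For $y\in P$, let $\delta(y)\le\eta$ be its distance from $Q$.

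*Step 1: approximate agreement.* We use the imitation argument of [23]. Define
$$
C_k=\mathbb E\|\boldsymbol x-\boldsymbol y_k\|^2+\mathbb E\,\delta(\boldsymbol y_k)^2.
$$
Conditioning on $\mathcal F_{\ell,i}$ shows that $\mathbb E\|\boldsymbol x-\boldsymbol q_{\ell,i}\|^2\to C_\ell$. For $\ell\in\mathcal N_k$, conditioning on $\mathcal F_{k,\infty}$ gives
$$
\mathbb E\|\boldsymbol x-\boldsymbol q_{\ell,i}\|^2=C_k+\mathbb E\big[\|\boldsymbol y_k-\boldsymbol q_{\ell,i}\|^2-\delta(\boldsymbol y_k)^2\big].
$$
The bracket is nonnegative, so $C_\ell\ge C_k$. By strong connectivity, all the $C_k$ are equal. The bracket thus tends to zero in mean, and almost surely along a subsequence. Hence $\|\boldsymbol y_k-\boldsymbol y_\ell\|\le2\eta$ for neighbors, and
$$
\|\boldsymbol y_k-\boldsymbol y_\ell\|\le2K\eta\qquad\text{almost surely, for all }k,\ell.\tag{17}
$$

*Step 2: the agents know whether they have learned.* The points $x_\theta$ are distinct by Proposition 1 and Lemma 1. Let $\gamma>0$ be the least distance from a point $x_\theta$ to the convex hull of the others, and assume that $2K\eta<\gamma/2$.

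On the event $\{\|\boldsymbol y_k-x_\theta\|<\gamma/2\}$, every $\boldsymbol y_\ell$ is at distance less than $\gamma$ from $x_\theta$. Every limit belief then gives $\theta$ positive mass. Since each agent learns its cell, $g(\theta)=g(\boldsymbol\theta_0)$, and so $\theta=\boldsymbol\theta_0$. The event belongs to $\mathcal F_{k,\infty}$, so on it the limit belief of agent $k$ is $e_\theta$ and $\boldsymbol y_k=x_\theta$.

By (17), the event
$$
G=\{\min_\theta\|\boldsymbol y_k-x_\theta\|<\gamma/2\}
$$
is therefore the same for all $k$, up to null sets. All beliefs converge to the truth on $G$.

*Step 3: compactness.* Suppose that, along a sequence $\eta\to0$, there are sets $Q$ and models with $\mathbb P(G^c)>0$. Since $G^c$ belongs to every $\mathcal F_{k,\infty}$,
$$
\mathbb E\big[(\boldsymbol x-\boldsymbol y_k)\,\varphi(\boldsymbol y_k)\,\mathbb 1\{g_k(\boldsymbol\theta_0)=c\}\mid G^c\big]=0\tag{18}
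$$
for all $k$, all $c$, and all continuous $\varphi$ on $P$.

Pass to a subsequence along which the cells are fixed and the law of $(\boldsymbol\theta_0,\boldsymbol y_1)$ given $G^c$ converges weakly, say to the law of $(\boldsymbol\theta,\boldsymbol y)$. By (17) and (18), the limit satisfies (11). Lemma 1 gives $\boldsymbol y=x_{\boldsymbol\theta}$. This is a contradiction, because $\boldsymbol y$ is at distance at least $\gamma/2$ from every vertex. ∎

## Appendix G: Proof of Proposition 3

Since $H\ge m+2$, the points $x_\theta$ are affinely dependent. Hence there are $\alpha,\beta\in\Delta^H$ with disjoint supports and $\Phi(\alpha)=\Phi(\beta)$. Fix any $\theta$, and put
$$
\alpha'=\tfrac12(\alpha+e_\theta),\qquad \beta'=\tfrac12(\beta+e_\theta).
$$
Their supports $A$ and $B$ meet exactly in $\theta$, and $\Phi(\alpha')=\Phi(\beta')$.

Let $\pi(\tau)$ be proportional to $\alpha'(\tau)/\alpha'(\theta)$ on $A$, to $\beta'(\tau)/\beta'(\theta)$ on $B$, and to $1$ elsewhere. Give agent 1 the cell $A$ and every other agent the cell $B$, with all remaining cells singletons. Assumption 2 holds because $|A\cap B|=1$.

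With noiseless signals and $\boldsymbol\theta_0=\theta$, the first Bayesian update gives $\alpha'$ at agent 1 and $\beta'$ at the other agents. All messages coincide, so a conservative rule changes nothing, and later signals change nothing either. At least one of $\alpha'$ and $\beta'$ differs from $e_\theta$, so some agent does not learn the truth. ∎
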